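# One measurement basis of near-linear circuit size is informationally complete for states of bounded transcendence degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng *et al.* proved that two measurement bases distinguish all pure states with algebraic amplitudes. Xiao and Zhou then showed that one probability distinguishes all algebraic density matrices. Neither guarantee covers a preparation containing even one rotation by an arbitrary angle. We measure how far two states depart from the algebraic class by the transcendence degree $\tau$ of their entries. In every dimension $d\ge2$ we give explicit bases, any $m$ of which distinguish all pairs of states, pure or mixed, with $\tau<m(d-1)$. For $m\le d$, no bases do better. Two bases thus reach $\tau=2d-3$ instead of $\tau=0$, which is optimal even for pure states. For $n$ qubits and $1\le k\le 2^n-1$, we construct explicit ancilla-free circuits of $O((n+k)\log^5(n+k))$ gates, any $m$ of which distinguish all pairs with $\tau<mk$. For a single basis, $\Omega(n+k)$ gates are necessary. Consequently, one fixed basis with circuit size near-linear in $n+G$ is informationally complete for the states prepared by $G<2^{n-9}$ arbitrary two-qubit channels and any number of Clifford + T gates. The uniqueness statements assume exact measurement gates and exact outcome probabilities.

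---

The Pauli problem asks how many measurement bases are needed to identify a quantum state [1]. Two bases cannot identify all pure states [2]. Four can [3,4], and four are necessary in every dimension $d\ge3$ [5,6].

Feng *et al.* [7] found that an arithmetic promise changes the answer. They proved that the computational basis and one phase-shifted Fourier basis distinguish all pure states with algebraic amplitudes. This class contains the outputs of Clifford + T circuits. They also asked for the largest class of states that two bases can determine. Xiao and Zhou [8] recently reduced the data to a single probability, obtained from a product projector, and allowed mixed states. Their states must still be exactly algebraic, a property that one continuous rotation or one noisy gate generally destroys.

Continuous families of states can be treated by dimension counting. Kech and Wolf [9] showed that almost every choice of $m$ bases is injective on a given semialgebraic set of dimension less than $m(d-1)/2$. Related results for real signals appear in [10]. This method does not exhibit a basis. Moreover, a generic $n$-qubit basis needs $\Omega(4^n)$ gates, however simple the states are.

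In this work we extend the theorem of [7] from algebraic states to states of bounded transcendence degree, up to the exact threshold at which any such theorem must fail. Our bases are explicit. On qubits, their circuit size is near-linear in the number of qubits plus the transcendence degree to be handled. In particular, one basis distinguishes all states of a given polynomial gate complexity, and its circuit is only polylogarithmically larger than theirs once that complexity is at least $n$.

## I. The Pauli problem beyond algebraic states

**Motivation.—** Consider a circuit with $G$ rotations by arbitrary angles and any number of Clifford + T gates. Its output is usually not algebraic. However, all entries of the output are algebraic functions of $G$ real numbers, whatever the layout of the circuit. We use this as the prior information.

**Transcendence degree of states.—** For density matrices $\rho,\sigma$, let $\tau(\rho,\sigma)$ be the transcendence degree over $\mathbb Q$ of the field generated by their entries in the computational basis. Equivalently, it is the largest number of algebraically independent entries. Algebraic states have $\tau=0$. Two outputs of circuits as above have $\tau\le2G$.

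**Problem 1.** Up to which value of $\tau$ can $m$ fixed orthonormal bases distinguish every pair of different states, and how many gates do such bases need?

## II. Measurement scheme and its information completeness

**Scheme.—** A unitary $U$ defines the basis $\{U^\dagger|j\rangle\}$. Every free angle below is the square root of a prime, and different free angles use different primes. We call such angles *fresh*. A *fresh copy* of a circuit has the same layout and new primes.

Let $\zeta=e^{i\pi/d}$, and let $F$ be the Fourier transform, $F_{jl}=\zeta^{2jl}/\sqrt d$. Put

$$
C=F\,\mathrm{Diag}(1,\zeta,\dots,\zeta^{d-1})\,F^\dagger,\qquad S_d=D_4\,C\,D_3\,C\,D_2\,C\,D_1, \tag{1}
$$

where each $D_i$ is a diagonal phase gate with $d$ fresh angles. Next we define an integer $b$ and a unitary $M_d$.

* If $2\le d<768$, let $b=1$ and
$$M_d=R_0R_1\cdots R_{d-2}\,\mathrm{Diag}(1,e^{i\theta_1},\dots,e^{i\theta_{d-1}}).$$
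Here $R_j$ is the real rotation by $\vartheta_j$ in the plane of $|j\rangle,|j+1\rangle$, and all $2d-2$ angles are fresh.

* If $d\ge768$, write $h(x)$ for the largest power of two not exceeding $x/24$, and let $b=h(d)\ge32$. Set $d_0=d$ and $d_{i+1}=\max\{b,\,d_i-h(d_i)\}$, stopping at $d_T=b$. Let
$$M_d=S_{d_{T-1}}\cdots S_{d_1}S_{d_0},$$
where $S_{d_i}$ acts on the first $d_i$ basis states.

The measurement unitary is defined recursively, with fresh copies throughout:

$$
U_1=1,\qquad U_d=(U_b\oplus U_{d-b})\,M_d. \tag{2}
$$

**Scheme for multi-qubit systems.—** Given $1\le k\le2^n-1$, we define a circuit $U_{n,k}$. First replace $k$ by $\max\{k,n\}$. Put $w=\lceil\log_2(8k)\rceil$ and $L=\lfloor\log_2n\rfloor+1$.

If $n\le4Lw$, let $w'=\min\{w,n\}$. Apply fresh copies of $U_{2^{w'}}$ in turn to $\lceil n/w'\rceil$ consecutive blocks of $w'$ qubits. The final block consists of the last $w'$ qubits and may overlap its predecessor.

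If $n>4Lw$, set aside $4L$ disjoint *control blocks* of $w$ qubits, and apply a fresh copy of $U_{2^w}$ to each. The other $r=n-4Lw$ qubits are *data qubits*, labelled $0,\dots,r-1$. Let $p=\lceil\log_2r\rceil\le w$.

Now perform $2L$ rounds, each controlled by its own pair of blocks. Read the first block of the pair as integers $(c,s)$ with $0\le c<2^{w-p}$ and $0\le s<2^p$. Read the first $p$ bits of the second block as a string $t$. Round $\ell$ has fresh angles $\theta^{(\ell)}_{c,j}$, and it applies to data qubit $j$ the rotation

$$
\exp\!\big(i(-1)^{t\cdot j}\,\theta^{(\ell)}_{c,\,j+s}\,Z\big). \tag{3}
$$

Here $j+s$ is taken modulo $r$, and $t\cdot j$ uses the binary digits of $j$. After round $L$, and again after round $2L$, apply a Hadamard gate $H$ to every data qubit.

**Information completeness.—** Our main result is the following.

**Theorem 1 (Explicit bases for states of bounded transcendence degree).** *Let $m\ge1$.*

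*(a) For every $d\ge2$, the bases given by $m$ fresh copies of $U_d$ distinguish any two different density matrices with $\tau(\rho,\sigma)<m(d-1)$. Each basis has $O(d\log d)$ free angles.*

*(b) For $n$ qubits and $1\le k\le2^n-1$, the bases given by $m$ fresh copies of $U_{n,k}$ distinguish any two different density matrices with $\tau(\rho,\sigma)<mk$. Each copy is implemented exactly by $O((n+k)\log^5(n+k))$ CNOT and single-qubit gates, with no ancillas and with all-to-all connectivity.*

Theorem 1 of [7] uses two bases for pure states with $\tau=0$. Part (a) uses two bases for states of any rank with $\tau\le2d-3$. The same two bases therefore work simultaneously for all subfields of $\mathbb C$ of transcendence degree at most $2d-3$.

**Sketch of the proof.—** The phases $e^{i\theta}$ of the free angles are algebraically independent. Over the field generated by $X=\rho-\sigma$, they can therefore satisfy at most $\tau$ independent relations. The arguments of [7,8] derive one relation from equal statistics, which is a contradiction when $\tau=0$. We must derive many independent relations.

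For $U_d$, we show that each vanishing diagonal entry of $U_dXU_d^\dagger$ forces a new relation, up to $d-1$ in total. The difficulty is that a whole block could vanish at once during the recursion. The factors $S_{d_i}$ ensure that this also forces enough relations.

For $U_{n,k}$, suppose there are fewer than $k$ relations. Then most outcomes of the control blocks leave a nonzero operator on the data qubits. Among these outcomes we find one for which the total rotations in (3) have algebraically independent phases. A single product projector then detects $X$.

**Theoretical guarantee for circuits with arbitrary gates.—** Let $\mathbb S_G$ be the set of $n$-qubit states prepared from $|0\cdots0\rangle$ by at most $G$ arbitrary two-qubit channels and finitely many gates with algebraic entries. The layout is unrestricted, and the preparation may use and discard ancillas.

**Corollary 1.** *Let $1\le G<2^{n-9}$.*

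*(a) The single basis $U_{n,512G+1}$, of size $O((n+G)\log^5(n+G))$, distinguishes all states in $\mathbb S_G$.*

*(b) Any basis with this property needs at least $\max\{n/2,\,G+1\}$ one- and two-qubit gates.*

*(c) Fix a layout and its algebraic gates, and let the $G$ channels vary. There is a constant $\kappa>0$, depending on this choice, such that the outcome distributions in (a) satisfy $\|\mathbf P(\rho)-\mathbf P(\sigma)\|_2\ge\kappa\|\rho-\sigma\|_2$ for all resulting states.*

**Discussions on optimality and strict information completeness.—** The threshold in Theorem 1(a) is exact. For one basis, the size in Theorem 1(b) is optimal up to the polylogarithmic factor.

**Theorem 2 (Limits of all schemes).** *Let $d\ge2$.*

*(a) For any $m\le d$ bases, there are two different density matrices with $\tau\le m(d-1)$ and the same outcome distributions.*

*(b) For any two bases, some algebraic pure state has the same distributions as a different pure state. This pair has $\tau\le2d-2$.*

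*(c) Suppose a circuit of $g$ one- and two-qubit gates on $n$ qubits defines a basis that distinguishes all pairs of pure states with $\tau<k$, where $k\ge1$. Then $g\ge\max\{n/2,\,k/32\}$.*

Part (b) is a form of the obstruction of Flammia, Silberfarb and Caves [2]; see also [11]. Since $2d-2<3(d-1)$, three copies of $U_d$ determine each algebraic pure state among all pure states. This is strict information completeness in the sense of [7], and by part (b) two bases never achieve it.

**Relation to other works.—** Table I compares the closest results. Applying Theorem VI.2 of [9] to the countably many semialgebraic sets defined over $\mathbb Q$ shows that almost every $m$-tuple of bases has the threshold $m(d-1)$. The bare existence of such bases is therefore a consequence of the work of Kech and Wolf. The contribution of Theorem 1 is the explicit construction and its circuit size.

| Work | Data | States covered | Measurement |
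|---|---|---|---|
| Feng *et al.* [7] | 2 bases | pure, $\tau=0$ | explicit; polynomial size shown for sparse states |
| Xiao and Zhou [8] | 1 probability | any rank, $\tau=0$ | explicit product projector |
| From Kech and Wolf [9] | $m$ bases | any rank, $\tau<m(d-1)$ | generic; $\Omega(4^n)$ gates |
| This work | $m$ bases | any rank, $\tau<mk$, for any $k\le2^n-1$ | explicit; $O((n+k)\log^5(n+k))$ gates each |

*Table I. Comparison of uniqueness guarantees for $d=2^n$.*

We borrow three ideas. The use of the Lindemann–Weierstrass theorem comes from [7]. Lemma 3(b) is the classical finiteness of ambiguities in one-dimensional phase retrieval [12], and polynomial interpolation also underlies the bases of [4]. The rounds (3) act as a seeded rank extractor in the sense of [13], and passing from linear to algebraic independence by differentiation is standard in that setting [14]. Here the seed is supplied by measurement outcomes.

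## III. Discussions

The question of [7] has an exact answer in terms of transcendence degree: two bases can distinguish all pairs with $\tau\le2d-3$, and they cannot go further. For a single basis, the number of continuous parameters in the preparation governs the size of the measurement circuit. The number of Clifford + T gates plays no role.

Our results concern identifiability. We give no quantitative bound on $\kappa$, and hence no bound on the number of samples. We give no efficient reconstruction algorithm, and we have not optimised the constants. Whether $O(n+k)$ gates suffice remains open.

## Methods

### A. Definitions

The *phases* of a circuit $U$ are the numbers $e^{i\theta}$, where $\theta$ runs over its free angles. For a subfield $\mathbb K\subset\mathbb C$ and a finite set $\mathcal Z$ of phases, the *defect*

$$
\delta(\mathcal Z|\mathbb K)=|\mathcal Z|-\operatorname{trdeg}_{\mathbb K}\mathbb K(\mathcal Z)\ge0
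$$

counts the independent relations among them over $\mathbb K$. We write $\delta(U|\mathbb K)$ and $\mathbb K(U)$ when $\mathcal Z$ is the set of phases of $U$.

A field is *admissible* if it contains the algebraic numbers $\overline{\mathbb Q}$ and is closed under complex conjugation. Adjoining phases preserves admissibility. A vector or matrix is *over* $\mathbb K$ if its entries lie in $\mathbb K$.

**Definition 1.** A circuit $U$ has *strength* $k$ if, for every admissible $\mathbb K$ and every nonzero Hermitian $X$ over $\mathbb K$,
$$
\operatorname{diag}(UXU^\dagger)=0\quad\Longrightarrow\quad\delta(U|\mathbb K)\ge k .
$$

### B. Algebraic independence and the proof of Theorem 1

**Lemma 1 (Lindemann–Weierstrass [15]).** *If algebraic numbers $\alpha_1,\dots,\alpha_s$ are linearly independent over $\mathbb Q$, then $e^{\alpha_1},\dots,e^{\alpha_s}$ are algebraically independent over $\overline{\mathbb Q}$.*

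Square roots of distinct primes are linearly independent over $\mathbb Q$. Hence $\delta(\mathcal Z|\overline{\mathbb Q})=0$ for every set of our phases.

**Lemma 2 (Rules for the defect).**

*(a) For disjoint sets, $\delta(\mathcal Z\cup\mathcal Z'|\mathbb K)=\delta(\mathcal Z|\mathbb K)+\delta(\mathcal Z'|\mathbb K(\mathcal Z))$.*

*(b) If $\mathbb K\subset\mathbb K'$, then $\delta(\mathcal Z|\mathbb K')\le\delta(\mathcal Z|\mathbb K)+\operatorname{trdeg}_{\mathbb K}\mathbb K'$.*

*(c) If $s$ phases in $\mathcal Z$ are algebraic over an extension of $\mathbb K$ of transcendence degree at most $t$, then $\delta(\mathcal Z|\mathbb K)\ge s-t$.*

*Proof.* Transcendence degree is additive in towers, which gives (a). It also gives
$$\operatorname{trdeg}_{\mathbb K}\mathbb K(\mathcal Z)\le\operatorname{trdeg}_{\mathbb K}\mathbb K'+\operatorname{trdeg}_{\mathbb K'}\mathbb K'(\mathcal Z),$$
which is (b). In (c), the defect over the extension is at least $s$, so (b) applies. ∎

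Rule (a) holds in any order, regardless of the order of the gates. In particular, the defect of a circuit is at least the defect of any part of it, even after adjoining phases of other parts.

The Supplementary Information proves the next two statements.

**Proposition 1.** *Let $X\ne0$ be Hermitian over an admissible $\mathbb K$. If exactly $N$ diagonal entries of $U_dXU_d^\dagger$ vanish, then*
$$\delta(U_d|\mathbb K)\ge\min\{N,d-1\}.$$
*In particular, $U_d$ has strength $d-1$. It has $O(d\log d)$ free angles. For $d=2^w$, it is implemented by $O(2^ww^4)$ CNOT and single-qubit gates without ancillas.*

**Proposition 2.** *The circuit $U_{n,k}$ has strength $k$. It is implemented by $O((n+k)\log^5(n+k))$ such gates without ancillas.*

*Proof of Theorem 1.* Let $U^{(1)},\dots,U^{(m)}$ be fresh circuits of strength $k$, with total set of phases $\mathcal Z$. Suppose a nonzero Hermitian $X$ has zero diagonal in all $m$ bases. The field $\mathbb K$ generated over $\overline{\mathbb Q}$ by the entries of $X$ is admissible. By Lemmas 1 and 2,

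$$
\operatorname{trdeg}_{\overline{\mathbb Q}}\mathbb K\ \ge\ \delta(\mathcal Z|\mathbb K)=\sum_{j=1}^m\delta\big(U^{(j)}\,\big|\,\mathbb K(U^{(1)},\dots,U^{(j-1)})\big)\ \ge\ mk. \tag{4}
$$

For $X=\rho-\sigma$, the left side is at most $\tau(\rho,\sigma)$. Propositions 1 and 2 now give (a) and (b). ∎

### C. Proof of Theorem 2

(a) Since $m(d-1)+1\le d^2-1$, we can choose $m(d-1)+1$ linearly independent traceless Hermitian matrices with algebraic entries. Having zero diagonal in all $m$ bases imposes at most $m(d-1)$ real linear conditions on their real span. Thus there is a nonzero solution $X$. Scale it so that one coefficient equals $1$. Its entries then have transcendence degree at most $m(d-1)$. Take $\rho=I/d$ and $\sigma=I/d+\varepsilon X$ with a small rational $\varepsilon>0$.

(b) The two distributions define a smooth map $f:\mathbb{CP}^{d-1}\to\mathbb R^{2d-2}$ between manifolds of equal dimension. We show that all states in some nonempty open set share their value with another state.

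If $f$ never has full rank, apply the constant rank theorem on the open set where the rank is maximal. The fibres there have positive dimension.

Otherwise the image contains an open set, and by Sard's theorem it contains a regular value. The parity of the number of preimages is the same for all regular values [16]. It is even, because $f$ is not onto. Our regular value therefore has at least two preimages, and the inverse function theorem at both gives the required open set.

Algebraic pure states are dense, so this set contains one. Finally, any pure density matrix is a rational function of $2d-2$ real coordinates, which gives $\tau\le2d-2$.

(c) Write $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$. If no gate acts on some qubit, the two algebraic states with $|\pm\rangle$ on that qubit and $|0\rangle$ elsewhere are confused. Hence $g\ge n/2$.

The states $U^\dagger|\pm\rangle|0\cdots0\rangle$ are always confused by the basis of $U$. Each gate is described by at most $32$ real numbers, so this pair has $\tau\le32g$. Hence $k\le32g$. ∎

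### D. Proof of Corollary 1

(a) In the Pauli basis, a two-qubit channel is a real $16\times16$ matrix. The entries of two states in $\mathbb S_G$ are therefore polynomials, with algebraic coefficients, in at most $512G$ real numbers. Apply Theorem 1(b) with $m=1$ and $k=512G+1\le2^n-1$.

(b) The first pair in the proof of Theorem 2(c) lies in $\mathbb S_G$. So does the second pair if $g\le G$.

(c) We use the closure argument of [9, Sec. V]. The normalised differences $(\rho-\sigma)/\|\rho-\sigma\|_2$ form a semialgebraic set of dimension at most $512G$, defined over the real algebraic numbers. Its closure $\mathcal D$ has the same properties [17].

The projection of $\mathcal D$ to any $512G+1$ real coordinates has empty interior. It therefore lies in the zero set of a nonzero polynomial with algebraic coefficients. So the entries of each $X\in\mathcal D$ have transcendence degree at most $512G$. By (4), $\operatorname{diag}(UXU^\dagger)$ never vanishes on the compact set $\mathcal D$, and its norm has a positive lower bound $\kappa$. ∎

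## Supplementary Information

Throughout, $\mathbb K$ is admissible and $X$ is a nonzero Hermitian matrix over $\mathbb K$.

## Appendix A: Proof of Proposition 1 for the qudit case

### 1. The matrix $C$

**Lemma 3.** *Let $u\in\mathbb C^d$ be nonzero, and let $u$ and $Cu$ have $s$ and $s'$ nonzero entries.*

*(a) We have $s+s'\ge d+1$, and the entries of $u$ have transcendence degree at most $s+s'-d$. In particular, $C$ has no zero entry.*

*(b) If all $|u_j|^2$ and $|(Cu)_j|^2$ lie in $\mathbb K$, then $\operatorname{trdeg}_{\mathbb K}\mathbb K(u)\le1$.*

*Proof.* Let $f\ne0$ be the polynomial of degree less than $d$ with $f(\zeta^{2j})=u_j$. By (1), $(Cu)_j=f(\zeta^{2j+1})$.

(a) The polynomial $f$ vanishes at $2d-s-s'$ roots of unity, so $2d-s-s'\le d-1$. After dividing out these algebraic roots, there remain $s+s'-d$ coefficients, and $u$ is an algebraic linear function of them. Taking $s=1$ gives the last claim.

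(b) Let $\bar f$ have the conjugate coefficients, and put $g(x)=f(x)\,x^{d-1}\bar f(1/x)$. This is a nonzero polynomial of degree at most $2d-2$. At the $2d$ points $x=\zeta^j$ it equals $x^{d-1}|f(x)|^2\in\mathbb K$. By interpolation, $g\in\mathbb K[x]$. Since $f$ divides $g$, the roots of $f$ are algebraic over $\mathbb K$. Hence $u$ is algebraic over the field obtained by adjoining the leading coefficient of $f$. ∎

### 2. Relations forced by $S_d$

**Lemma 4.** *If $v\ne0$ and $S_dv$ are both over $\mathbb K$, then $\delta(S_d|\mathbb K)\ge(5d-1)/4$.*

*Proof.* Write $\delta=\delta(S_d|\mathbb K)$. Put $v_1=v$, $u_i=D_iv_i$ and $v_{i+1}=Cu_i$, so that $u_4=S_dv$. Let $s_i$ be the size of the common support of $u_i$ and $v_i$. On this support, the phases of $D_i$ are the ratios of the entries of $u_i$ to those of $v_i$.

Fix $i\in\{1,2,3\}$. Let $\mathbb K_i$ be obtained from $\mathbb K$ by adjoining the phases of the two diagonal gates other than $D_i,D_{i+1}$. Computing forwards from $v_1$ and backwards from $u_4$ shows that $v_i$ and $u_{i+1}$ are over $\mathbb K_i$.

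Entrywise, $|u_i|=|v_i|$ and $|Cu_i|=|u_{i+1}|$. By Lemma 3(b), $\mathbb K_i(u_i)$ has transcendence degree at most $1$ over $\mathbb K_i$. This field contains $s_i+s_{i+1}$ phases of $D_i$ and $D_{i+1}$. Lemma 2(a),(c) gives

$$
s_i+s_{i+1}-1\le\delta .
$$

By Lemma 3(a), each of $u_1,u_2,u_3$ therefore has transcendence degree at most $\delta+1-d$. The field $\mathbb K(u_1,u_2,u_3)$ contains $s_1+s_2+s_3+s_4\ge2d+2$ phases. Lemma 2(c) now gives

$$
\delta\ge2d+2-3(\delta+1-d),
$$

that is, $4\delta\ge5d-1$. ∎

We say that a Hermitian matrix $Y$ *vanishes on* a subspace $E$ if $\langle x|Y|y\rangle=0$ for all $x,y\in E$.

**Lemma 5.** *Let $E\subset\mathbb C^d$ have codimension $a$.*

*(a) If $Y\ne0$ vanishes on $E$, then $\operatorname{rank}Y\le2a$, and the range of $Y$ contains a nonzero vector of $E^\perp$.*

*(b) Suppose $E$ has a basis over $\mathbb K$ and $a\le d/24$. If $S_dXS_d^\dagger$ vanishes on $E$, then $\delta(S_d|\mathbb K)\ge d$.*

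*Proof.* (a) We have $YE\subset E^\perp$, and the range of $Y$ is $YE+YE^\perp$. This gives the rank bound. If $YE\ne0$, the second claim is immediate. If $YE=0$, the whole range lies in $E^\perp$.

(b) By (a), there is $v\ne0$ in the range of $X$ with $S_dv\in E^\perp$. These two spaces have bases over $\mathbb K$, of sizes at most $2a$ and $a$. Adjoin the coordinates of $v$ and $S_dv$ in these bases, together with their conjugates. The result is an admissible extension of transcendence degree at most $6a$. Lemmas 4 and 2(b) give
$$\delta(S_d|\mathbb K)\ge\frac{5d-1}4-6a\ge d-\frac14 .$$
The defect is an integer, so it is at least $d$. ∎

### 3. One step of the recursion

Let $Y_1$ and $Y_2$ be the diagonal blocks of $M_dXM_d^\dagger$, of sizes $b$ and $d-b$. Put $\delta_M=\delta(M_d|\mathbb K)$.

**Lemma 6.** *For every $d\ge2$:*

*(a) If $\operatorname{tr}Y_1=0$ or $\operatorname{tr}Y_2=0$, then $\delta_M\ge1$.*

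*(b) If $Y_1=0$, then $\delta_M\ge b$.*

*(c) If $Y_2=0$, then $\delta_M\ge d-1$.*

*Proof for $d<768$.* Let $u=M_d^\dagger|0\rangle$. Up to signs, its entries are
$$\cos\vartheta_0,\quad e^{-i\theta_1}\sin\vartheta_0\cos\vartheta_1,\quad\dots,\quad e^{-i\theta_{d-1}}\sin\vartheta_0\cdots\sin\vartheta_{d-2}.$$
If the angles are regarded as variables, $uu^\dagger$ runs over all pure states.

The two traces are $\langle u|X|u\rangle$ and $\operatorname{tr}X-\langle u|X|u\rangle$. They are Laurent polynomials in the phases, with coefficients in $\mathbb K$. Neither is identically zero, because $X\ne0$ and $X\ne(\operatorname{tr}X)I$. A vanishing trace is thus a nontrivial relation. This proves (a), hence (b), and also (c) for $d=2$.

Now let $d\ge3$ and $Y_2=0$. Then $X$ vanishes on $u^\perp$. By Lemma 5(a), $u$ lies in the range of $X$, which has dimension at most $2$. Hence $uu^\dagger$ is over $\mathbb K(\lambda,\bar\lambda)$ for some $\lambda\in\mathbb C$.

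All the sines and cosines above are nonzero, since the phases are transcendental. The numbers $|u_j|^2$ therefore determine the $\cos^2\vartheta_j$ rationally, and the products $u_0\bar u_j$ then determine the $e^{i\theta_j}$ algebraically. So all $2d-2$ phases are algebraic over $\mathbb K(\lambda,\bar\lambda)$. Lemma 2(c) gives $\delta_M\ge2d-4\ge d-1$.

*Proof for $d\ge768$.* Write $M_d=M'S_d$ and $\mathbb K'=\mathbb K(M')$.

(c) The matrix $S_dXS_d^\dagger$ vanishes on $M'^\dagger\operatorname{span}\{|b\rangle,\dots,|d-1\rangle\}$. This subspace has a basis over $\mathbb K'$ and codimension $b\le d/24$. Lemma 5(b) gives $\delta_M\ge\delta(S_d|\mathbb K')\ge d$.

(b) Put $X_0=X$, and let $X_{i+1}$ be the leading $d_{i+1}\times d_{i+1}$ block of $S_{d_i}X_iS_{d_i}^\dagger$. Then $X_T=Y_1=0$. Take the first $i$ with $X_{i+1}=0$. We have $X_i\ne0$ and $d_i-d_{i+1}\le d_i/24$. Lemma 5(b), over $\mathbb K(S_{d_0},\dots,S_{d_{i-1}})$, gives $\delta_M\ge d_i\ge b$.

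(a) Either trace equals $\operatorname{tr}(\Pi S_dXS_d^\dagger)$ for a projector $\Pi\ne0,I$ over $\mathbb K'$. It suffices to show that this is a nonzero Laurent polynomial when the phases of $S_d$ are variables. This is clear if $X$ is scalar, so assume it is not.

We can choose values for $D_1$ such that $X'=CD_1XD_1^\dagger C^\dagger$ is not diagonal. Indeed, suppose first that $X$ is diagonal. If $X'$ were diagonal too, then $CX=X'C$ would force $X$ to be scalar, because $C$ has no zero entry. If instead $X_{jl}\ne0$ for some $j\ne l$, every entry of $X'$ contains the monomial $(D_1)_{jj}/(D_1)_{ll}$ with nonzero coefficient.

In the same way, choose $D_4$ such that $\Pi'=C^\dagger D_4^\dagger\Pi D_4C$ is not diagonal. Pick $j\ne l$ and $j'\ne l'$ with $X'_{jl}\ne0$ and $\Pi'_{l'j'}\ne0$. Write $D_2=\mathrm{Diag}(x)$ and $D_3=\mathrm{Diag}(y)$. The coefficient of $x_jy_{j'}/(x_ly_{l'})$ in the trace is
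$$\Pi'_{l'j'}\,C_{j'j}\,X'_{jl}\,\overline{C_{l'l}}\ne0 .$$
∎

### 4. The induction

We prove $\delta(U_d|\mathbb K)\ge\min\{N,d-1\}$ by induction on $d$. The case $d=1$ is trivial. By (2) and Lemma 2(a),
$$\delta(U_d|\mathbb K)=\delta_M+\delta_1+\delta_2,$$
where $\delta_1=\delta(U_b|\mathbb K(M_d))$ and $\delta_2=\delta(U_{d-b}|\mathbb K(M_d,U_b))$. Write $N=N_1+N_2$, counting the vanishing diagonal entries in each block of the final matrix.

* If $Y_2=0$, then $\delta_M\ge d-1$ by Lemma 6(c).

* If $Y_1=0$ and $Y_2\ne0$, then $N_1=b$. Lemma 6(b) and induction give
$$\delta_M+\delta_2\ge b+\min\{N_2,d-b-1\}=\min\{N,d-1\}.$$

* If both blocks are nonzero, let $e\in\{0,1,2\}$ be the number of blocks whose final diagonal vanishes entirely. Induction gives $\delta_1+\delta_2\ge N-e$. If $e\ge1$, one of the traces vanishes, so $\delta_M\ge1$ by Lemma 6(a). The total is at least $N$ when $e\le1$. When $e=2$, we have $N=d$ and the total is at least $d-1$.

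### 5. Size of the circuit

Since $h(x)>x/48$, the number $T$ of factors in $M_d$ is bounded by an absolute constant. Hence $M_d$ has $O(d)$ free angles.

In (2), block sizes shrink by a factor of at most $47/48$ until they are below $768$. The recursion therefore has $O(\log d)$ levels, and the blocks on each level are disjoint. This gives $O(d\log d)$ free angles.

Now let $d=2^w$. Consider integers of the form $c2^j$ with $1\le c<48$. Any such $x\ge24$ equals $c'h(x)$ for an integer $24\le c'<48$. Thus $h(x)$ and $x-h(x)$ are again of this form. So every Fourier transform in $U_d$ has such a size.

A Fourier transform of size $2x$ is a product of a permutation, two Fourier transforms of size $x$, and $x$ two-level unitaries. This is the radix-two fast Fourier transform. Hence each of our transforms of size $x$ is a product of $O(x\log x)$ two-level unitaries, and $U_d$ is a product of $O(2^ww^2)$ of them.

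Conjugation by $O(w)$ CNOT and NOT gates turns a two-level unitary into a single-qubit gate with $w-1$ controls. That gate takes $O(w^2)$ elementary gates without ancillas [18]. The total is $O(2^ww^4)$, which completes the proof of Proposition 1. ∎

## Appendix B: Proof of Proposition 2 for qubit systems

Strength $k$ implies every smaller strength, so we may assume $n\le k\le2^n-1$. Suppose that
$$\delta(U_{n,k}|\mathbb K)<k. \tag{5}$$
We will find a nonzero diagonal entry of $U_{n,k}XU_{n,k}^\dagger$.

### 1. Measuring one block

**Lemma 7.** *Let $U=U_{2^q}$ act on $q$ of the qubits, and suppose $\delta(U|\mathbb K)<k\le2^q-1$. Then the operator $\langle x|UXU^\dagger|x\rangle$ on the remaining qubits is zero for fewer than $k$ strings $x\in\{0,1\}^q$.*

*Proof.* Expand $X=\sum_aX_a\otimes P_a$ in Pauli operators on the remaining qubits. Each $X_a$ is Hermitian over $\mathbb K$, and we fix one that is nonzero. Every string in question gives a vanishing diagonal entry of $UX_aU^\dagger$. By Proposition 1, the number $N$ of these entries satisfies $\min\{N,2^q-1\}<k$. Hence $N<k$. ∎

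We apply this lemma to the blocks in order. At each step, the current operator is over the field obtained by adjoining the phases of the earlier blocks. By (5) and Lemma 2(a), the next block has defect less than $k$ over that field.

This settles the case $n\le4Lw$. After each block, Lemma 7 supplies a string $x$ that leaves a nonzero operator. Fix only those bits of $x$ whose qubits are not used again. The operator on the unfixed qubits is then also nonzero. After the last block, we obtain a nonzero diagonal entry.

### 2. Choosing the control outcomes

Now let $n>4Lw$. Let $\mathbb K'$ be obtained from $\mathbb K$ by adjoining the phases of all control blocks.

We use the following standard fact [19, Theorem 16.14]. Complex numbers are algebraically independent over $\mathbb K'$ if and only if their differentials are $\mathbb C$-linearly independent in the space $\Omega_{\mathbb C/\mathbb K'}$ of Kähler differentials.

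Let $V$ be the space of linear relations among the elements $\mathrm dz/z$, where $z$ runs over the phases of the $2L$ rounds. Its dimension is the defect of these phases over $\mathbb K'$, so $\dim V<k$. Let $V_\ell$ be the projection of $V$ to the coordinates $(c,j)$ of round $\ell$. Then $\dim V_\ell<k$. These spaces do not depend on any measurement outcome.

An outcome $y$ of a pair of control blocks specifies $(c,s,t)$. It defines an isometry from $\mathbb C^r$ to the coordinate space of one round:
$$J_y|j\rangle=(-1)^{t\cdot j}\,|c,\,j+s\rangle .$$

**Lemma 8.** *Let $W\subset\mathbb C^r$ be a subspace, and put $W_y=\{v\in W:J_yv\in V_\ell\}$. Then $\dim W_y\le\frac12\dim W$ for at least half of the outcomes $y$.*

*Proof.* Let $\Pi_W$ be the orthogonal projector onto $W$. Average $J_y\Pi_WJ_y^\dagger$ over uniform $y$. The average over $t$ removes all off-diagonal entries. Since $2^p<2r$, each residue modulo $r$ is taken by at most two values of $s$. Each diagonal entry of the average is therefore at most $2^{1-w}\dim W$.

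The dimension of an intersection of subspaces is at most the trace of the product of their projectors. Hence
$$
\mathbb E_y\dim W_y\le\mathbb E_y\operatorname{tr}\big(\Pi_{V_\ell}J_y\Pi_WJ_y^\dagger\big)\le\frac{2k}{2^w}\dim W\le\frac14\dim W .
$$
Markov's inequality finishes the proof. ∎

We now choose outcomes $y_1,\dots,y_{2L}$ in order. Suppose the earlier choices leave a nonzero operator. Applying Lemma 7 twice, a fraction at least $(7/8)^2>1/2$ of the outcomes of the next pair also leave a nonzero operator. One of these outcomes satisfies the bound of Lemma 8 as well. Choose it, and replace $W$ by $W_y$.

Start with $W=\mathbb C^r$. Since $r<2^L$, we reach $W=0$ after $L$ rounds. Restart with $W=\mathbb C^r$ for the last $L$ rounds. The chosen outcomes have two properties:

1. They leave a nonzero Hermitian operator $X'$ over $\mathbb K'$ on the data qubits, before the rounds are applied.
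2. If $J_{y_\ell}v\in V_\ell$ for all $\ell\le L$, then $v=0$. The same holds for the rounds $\ell>L$.

### 3. Measuring the data qubits

The rounds are diagonal in the computational basis of the control blocks. For the chosen outcomes, the rounds and Hadamard gates act on the data qubits as
$$\bigotimes_{j}He^{i\beta_jZ}He^{i\alpha_jZ}.$$
Here $\alpha_j$ and $\beta_j$ are the sums of the signed angles in (3) over the first and the last $L$ rounds. Put $A_j=e^{i\alpha_j}$ and $B_j=e^{i\beta_j}$.

Suppose that
$$\sum_j\Big(v_j\frac{\mathrm dA_j}{A_j}+v'_j\frac{\mathrm dB_j}{B_j}\Big)=0 .$$
Expanding in the elements $\mathrm dz/z$ gives a vector of $V$. Its component in round $\ell$ is $J_{y_\ell}v$ for $\ell\le L$, and $J_{y_\ell}v'$ for $\ell>L$. By property 2, $v=v'=0$. Thus the $2r$ numbers $A_j,B_j$ are algebraically independent over $\mathbb K'$.

The diagonal entry with the chosen control outcomes and data outcome $0\cdots0$ is $\langle\phi|X'|\phi\rangle$, where
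$$|\phi\rangle=\bigotimes_j\big(e^{-i\alpha_j}\cos\beta_j\,|0\rangle-ie^{i\alpha_j}\sin\beta_j\,|1\rangle\big).$$
This entry is a Laurent polynomial in the $A_j,B_j$ with coefficients in $\mathbb K'$.

If the angles are regarded as variables, $|\phi\rangle\langle\phi|$ runs over all pure product states. These span the Hermitian operators, and $X'\ne0$, so the polynomial is nonzero. By algebraic independence, its value is nonzero. Hence $U_{n,k}$ has strength $k$.

### 4. Size of the circuit

In both cases there are at most $4L$ blocks. By Proposition 1, each takes $O(2^ww^4)$ gates, and $2^w<16k$.

One round is implemented in four steps.

1. Flip data qubit $j$ when $t\cdot j$ is odd. This takes at most $rp$ CNOT gates in total.
2. Shift the data qubits cyclically by $s$. Each of the $p$ bits of $s$ controls a fixed permutation, so at most $rp$ controlled swaps suffice.
3. At each position $j$, apply $\exp(i\theta^{(\ell)}_{c,j}Z)$ controlled by $c$. This uniformly controlled rotation takes $O(2^{w-p})$ gates [20]. All positions together take $O(2^w)$.
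4. Undo the shift and the flips.

Conjugating a $Z$ rotation by a bit flip reverses its angle, so these steps give (3). Each round uses $O(nL+k)$ gates and no ancillas. The whole circuit therefore has
$$O\big(Lkw^4+L(nL+k)\big)=O\big((n+k)\log^5(n+k)\big)$$
gates. This completes the proof of Proposition 2. ∎
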